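# Time series tweaking is hard for a single shapelet

Claude

*Autonomous unpublished manuscript*

**Abstract.** Explainable time series tweaking asks for the cheapest modification of a time series that changes the decision of a classifier. Karlsson, Rebane, Papapetrou and Gionis proved that minimizing the number of changes is NP-hard for tree ensembles. Their reduction and its later refinements use an unbounded number of trees. In this paper, we show that one shapelet tree with one internal node suffices, and we determine how well this case can be approximated. For binary series of length $m$, it is NP-hard to tell whether $m^{\varepsilon}$ changes suffice or $m/180$ are needed, even when a successful transformation is supplied. Unless FPT = W[1], no sublinear approximation ratio is achievable, which matches a trivial algorithm. For real-valued series, we exhibit one fixed node, with a shapelet of length 29, for which minimizing the Euclidean cost is NP-hard. With two nodes, it is NP-hard to decide whether the prediction on a real-valued series can be changed at all.

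## I. Introduction

Shapelets are a standard tool for interpretable time series classification [2]. A shapelet test asks whether some subsequence of a series lies within a given distance of a given pattern. Shapelet trees place such a test at each internal node, and the random shapelet forest takes a vote among many trees [3].

To explain the decisions of these forests, Karlsson et al. [1] introduced *explainable time series tweaking*: modify a series as little as possible so that it receives a desired label. Their main theorem states that finding the smallest number of changes is NP-hard. The proof builds one tree for each set of a Hitting Set instance, and its nodes inspect fixed positions of a binary series. With such nodes many trees are needed, since the problem is polynomial for any fixed number of trees [9].

This suggests that the difficulty comes from the vote, and that small shapelet models can be tweaked optimally. We show that they cannot, unless P = NP. A shapelet test takes a minimum over overlapping subsequences, and the overlap alone makes the problem intractable.

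### A. Examples

Two examples illustrate what a single test can do.

**Example I: One match, many changes.** Suppose a binary series must not contain the shapelet $(0,1)$. The series $0^k1^k$ has one match, but removing it creates another. The admissible series have the form $1^a0^b$, so $k$ changes are needed.

**Example II: One hard classifier.** Let
$$
\mathcal S^\star=(0,0,1,0,0,0,-1,0,403,\;\;0,0,1,0,0,1,-1,-1,0,\;\;0,0,-1,0,0,0,1,0,0,\;\;0,0).
$$
Label a real-valued series positive if all its subsequences of length 29 are at Euclidean distance more than 400 from $\mathcal S^\star$. We will prove that computing the distance from a given series to the positive class is NP-hard.

### B. List of contributions and organization

Our **contributions** are the following:

- we prove that minimizing the number of changes is NP-hard for one shapelet node, for series with values in $\{0,1\}$ or $[0,1]$, with an inapproximability bound that is tight in the binary case (Theorem 1);
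- we prove that minimizing the Euclidean cost over real-valued series is NP-hard for the fixed classifier of Example II (Theorem 2);
- we prove that, over real-valued series, two nodes rule out every finite approximation ratio (Theorem 3), whereas for one node the number of changes can be minimized in polynomial time (Proposition 1).

Section II reviews earlier work and Section III fixes the notation. Section IV contains the constructions and proofs, and Section V closes with an open problem.

## II. Related Work

The hardness of altering the output of a tree ensemble goes back to Cui et al. [5]. Kantchelian et al. [6] showed that it is NP-complete to decide whether an ensemble outputs a given class anywhere, which already excludes approximation for general ensembles. In the time series domain, Karlsson et al. [1] and Ates et al. [4] gave reductions from Hitting Set. More recently, Artelt et al. [7] excluded exponential ratios for a penalized formulation, and Bassan, Huang and Katz [8] excluded bounded ratios for minimum contrastive explanations of ensembles.

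A second line of work asks which part of the model causes the hardness. One ordinary decision tree or one perceptron can be tweaked in polynomial time [11]. Ordyniak et al. [9] proved NP-hardness, and W[1]-hardness in the number of changes, for many trees of constant size. They also showed that any fixed number of trees is tractable. Bassan et al. [10] extended this analysis and proved hardness for two linear models. All these trees test individual features. We are not aware of an earlier hardness result for a bounded number of shapelet tests.

Our binary problem is a case of Closest String [12], or equivalently Farthest String [13], in which the strings are *all* the consecutive shifts of *one* word. In the circular consensus problems of Bulteau et al. [14], by contrast, there are many words and one shift is chosen for each. We use the standard fact that column majorities minimize a sum of Hamming distances. The new step is to control the unwanted shifts.

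Our real-valued reductions borrow two known encodings. One writes a subset sum as a chain of partial sums, as Bienstock and Muñoz [15] do for polynomial optimization of bounded treewidth (see [16] for recent hardness results in that setting). The other obtains Boolean values by inscribing a cube in a sphere, as in hardness proofs for norm maximization [17]. The new step is to impose all constraints through shifts of one shapelet, storing the numerical data in the input series.

## III. Problem formulation

A time series of length $m$ is a vector in $\Omega^m$, where the domain $\Omega$ is $\{0,1\}$, $[0,1]$ or $\mathbb R$. A *window* is a set of consecutive positions. Input numbers are rational, and $\|\cdot\|$ is the Euclidean norm.

**Definition 1 (Subsequence distance).** For a shapelet $\mathcal S$ of length $\ell\le m$, we let $d_s(\mathcal S,X)$ be the minimum of $\|X_W-\mathcal S\|$ over all windows $W$ of length $\ell$.

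**Definition 2 (Shapelet tree and stump).** A *shapelet tree* is a decision tree whose internal nodes test conditions $d_s(\mathcal S,X)\le\theta$. The *stump* $\langle\mathcal S,\theta\rangle$ is the tree with one internal node that outputs '+' if $d_s(\mathcal S,X)>\theta$, and '−' otherwise.

**Problem 1 (Explainable time series tweaking [1]).** We are given a classifier and a series $\mathcal T\in\Omega^m$ labeled '−'. A series $X\in\Omega^m$ is a *successful transformation* if it is labeled '+'. Find a successful transformation of least cost.

We write $\mathrm{OPT}_0$ for the minimum number of changed positions, and $\mathrm{OPT}_2$ for the infimum of $\|X-\mathcal T\|$. Both costs depend only on the final series, so our lower bounds cover the reversible and the irreversible variants of [1].

We reduce from the NP-hard problems Exact Cover, Partition and 3-SAT [18]. We also use Perfect Code, which asks whether a graph has $k$ vertices whose closed neighborhoods partition its vertex set. It is W[1]-hard with parameter $k$ [19].

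## IV. Tweaking a single shapelet

We first describe the successful series of a stump with a carefully chosen threshold, and use this description to encode exact covers. We then treat unbounded real values, and finish with two tractable cases.

### A. Balanced series

Let $w$ be even, and let $P\in\{0,1\}^\ell$ begin and end with $w$ zeros. Put $P_j=0$ for $j\notin\{1,\dots,\ell\}$. We take the shapelet $\mathcal S=\mathbf 1-P$ and series of length $m=\ell+w-1$.

There are $w$ windows. Let $W_i$ be the one that starts at position $w-i+1$. The *column* of position $j$ is
$$c_j=(P_{j-w+1},\dots,P_j)\in\{0,1\}^w,$$
so $W_i$ aligns position $j$ with the symbol $c_j(i)$ of $P$. We write $|c|$ for the number of ones in a binary vector $c$, and call $j$ a *tie* if $|c_j|=w/2$.

**Definition 3 (Balanced series).** A binary series $X$ is a *majority series* if $X_j=1$ whenever $|c_j|>w/2$ and $X_j=0$ whenever $|c_j|<w/2$. It is *balanced* if, in addition, all entries of the vector $O(X)=\sum_jX_jc_j$ are equal.

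Let $L=\sum_j\min(|c_j|,w-|c_j|)$ and $\mu=1/(3w^2)$. Note that $L/w\le|P|\le\ell-w$. Choose a rational $\theta>0$ with
$$\ell-L/w-\mu\le\theta^2<\ell-L/w .$$

**Lemma 1.** *Every balanced series is successful for $\langle\mathcal S,\theta\rangle$. Conversely, if $X\in[0,1]^m$ is successful, then rounding its entries to nearest integers gives a balanced series.*

*Proof.* Put $\Delta_i(X)=\sum_{j\in W_i}|X_j-c_j(i)|$. Every position lies in some window, and a position that does not lie in all windows has a zero column. Minimizing position by position therefore gives
$$\sum_i\Delta_i(X)\ge L\qquad\text{for all }X\in[0,1]^m. \tag{1}$$
For binary $X$, equality holds exactly for majority series. These satisfy $\Delta_i(X)=|P|+|X|-2O(X)_i$. Hence a binary $X$ is balanced if and only if $\Delta_i(X)\le L/w$ for all $i$.

For $x\in[0,1]$ and $p\in\{0,1\}$ we have $(x-1+p)^2=1-|x-p|-x(1-x)$. Thus
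$$\|X_{W_i}-\mathcal S\|^2=\ell-\Delta_i(X)-\sum_{j\in W_i}X_j(1-X_j),$$
which proves the first claim.

If $X$ is successful, the same identity gives
$$\Delta_i(X)+\sum_{j\in W_i}X_j(1-X_j)<L/w+\mu\qquad\text{for all }i.$$
Summing over $i$ and using (1), we get $\sum_jX_j(1-X_j)<w\mu$. The rounded series $\hat X$ is therefore within $\ell_1$-distance $2w\mu$ of $X$, and
$$\Delta_i(\hat X)<L/w+3w\mu=(L+1)/w.$$
Since $w\Delta_i(\hat X)$ is an integer, it is at most $L$. So $\hat X$ is balanced. ∎

### B. Encoding exact covers

Let $a^1,\dots,a^M\in\{0,1\}^h$ be the incidence vectors of $M$ sets, with $h\ge1$. An *exact cover* is a vector $x\in\{0,1\}^M$ with $\sum_tx_ta^t=\mathbf 1$. Some sets may be declared *heavy*. The next lemma makes them expensive to use.

**Lemma 2.** *For every integer $g>h$ one can construct, in time polynomial in $M$ and $g$, a word $P$ as above and an unbalanced binary series $\mathcal T$ of length $g\le m\le360Mg$, with the following properties.*

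1. *From any exact cover $x$ one can compute a balanced series in polynomial time. If $x$ uses no heavy set, this series differs from $\mathcal T$ in $2|x|$ positions.*
2. *Any balanced series determines an exact cover. If this cover uses $p$ heavy sets, the series differs from $\mathcal T$ in at least $4gp$ positions.*

*Proof.* **Construction.** Put $N=h+1+g$, $u=6N$ and $w=2u$. We create $3M$ *items*, each with a vector $b\in\{0,1\}^{h+1}$ and a mark $\chi\in\{0,1\}$.

| Kind | Number | Vector $b$ | Mark $\chi$ |
|---|---|---|---|
| set item | one for each $t$ | $(a^t,0)$ | 1 if set $t$ is heavy, else 0 |
| fixed item | $1$ | $(0^h,1)$ | 1 |
| fixed item | $M-1$ | $(1^h,1)$ | 1 |
| blank item | $M$ | $0^{h+1}$ | 0 |

Exponents on symbols and words denote repetition. The *label* of an item is
$$\lambda=(b,\ \chi^g,\ b,\ (1-\chi)^g)\in\{0,1\}^{2N}.$$
We view vectors of length $w$ as $2N$ blocks of six entries, and use three kinds of words:

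- for each item, the word whose $e$-th block is $(1,\lambda_e,0,0,1-\lambda_e,1)$;
- $M$ *ramps* $R\,1^w\bar R$, where $R=(000111)^{2N}$ and $\bar R=\mathbf 1-R$;
- $M$ *springs* $1^u0^u1^u$.

The word $P$ starts with $0^w$ and then lists all these words, each followed by $0^w$. Hence $\ell=(12.5M+1)w$ and $m\le15Mw\le360Mg$. No column meets two of the words, so we may examine them separately. For a majority series $X$, call a tie $j$ *chosen* if $X_j=1$.

**Items.** An item word has length $w$, has $u$ ones, and begins and ends with 1. The column equal to this word is a tie. Every other column that meets the word misses one of its ends, and so has fewer than $u$ ones.

**Springs.** The columns contained in $0^u1^u0^u1^u0^u$ are ties. They are cyclic shifts of $1^u0^u$, and every cyclic shift occurs. All other columns that meet a spring have fewer than $u$ ones.

**Ramps.** The word $R$ has $u$ ones, begins with 0 and ends with 1, and the ramp is a palindrome. So the columns $R$ and $\bar R$ are ties, those strictly between them have more than $u$ ones, and the others have fewer.

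Let $\sigma_i=R_1+\dots+R_i$. The columns strictly between the two ties have a sum whose $i$-th entry is
$$(u-\sigma_i)+w+(i-1-\sigma_{i-1}).$$
Up to the constant $u+w$, this is $(0,1,2,2,1,0)$ on every block. If the two ties receive values $y$ and $y'$, they add $(y-y')R$ and another constant.

**The balance equations.** Let $X$ be a majority series. Let $\kappa$ be the number of chosen items and $z$ the sum of their labels. Let $\tau$ be the sum of $y-y'$ over all ramps, and $V$ the sum of the chosen spring columns. Up to a constant independent of $e$, block $e$ of $O(X)-V$ is
$$\big(\kappa,\ \ M+z_e,\ \ 2M,\ \ 2M+\tau,\ \ M+\kappa-z_e+\tau,\ \ \kappa+\tau\big). \tag{2}$$

Suppose $X$ is balanced. The sum $V_i+V_{i+u}$ does not depend on $i$, and $z_e=z_{e+N}$ for $e\le h+1$. Adding blocks $e$ and $e+N$ and comparing the first four entries gives
$$\kappa=2M,\qquad\tau=0,\qquad z_e=M\quad(1\le e\le h+1). \tag{3}$$
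The equation $z_{h+1}=M$ says that all fixed items are chosen. The equations for $e\le h$ then say that the chosen set items form an exact cover.

Now consider any majority series that satisfies (3), and let its cover use $p$ heavy sets. Then $z_e=M+p$ on the $g$ mark coordinates of the first half, and $z_e=M-p$ on those of the second half. Let $E$ equal $(0,1,0,0,-1,0)$ on the former blocks, its negative on the latter, and zero elsewhere. By (2), $O(X)$ equals $pE+V$ up to a constant.

Write $(\partial v)_i=v_i-v_{i-1}$, with indices modulo $w$. The series is then balanced if and only if
$$\partial V=-p\,\partial E. \tag{4}$$
The vector $\partial E$ has exactly $8g$ nonzero entries, all $\pm1$, and $(\partial E)_{s+u}=-(\partial E)_s$. Let $J_s$ be the cyclic shift of $1^u0^u$ whose ones start at index $s$. Then $\partial J_s$ is $1$ at $s$, $-1$ at $s+u$, and zero elsewhere.

**The two properties.** Let $\mathcal T$ be the majority series whose chosen ties are exactly the fixed and blank items. It chooses no set, so it is not balanced.

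Given an exact cover $x$ with $p\le M$ heavy sets, choose its set items, all fixed items, $M-|x|$ blank items, and no ramp tie. This gives (3). In each of $p$ springs, choose one tie with column $J_s$ for every $s$ with $(\partial E)_s=-1$. This gives (4). If $p=0$, exactly $2|x|$ positions of $\mathcal T$ have changed, which proves property 1.

A balanced series satisfies (3) and (4), so $\|\partial V\|_1=8gp$. Since $\|\partial J_s\|_1=2$, it chooses at least $4gp$ spring ties, while $\mathcal T$ chooses none. This proves property 2. ∎

### C. NP-hardness and inapproximability

**Theorem 1.** *Let $\Omega$ be $\{0,1\}$ or $[0,1]$. Consider Problem 1 for one stump with a binary shapelet, and a binary series $\mathcal T$ of length $m$.*

*(a) It is NP-hard to decide whether a successful transformation exists.*

*(b) For every fixed $0<\varepsilon<1$, it is NP-hard to distinguish $\mathrm{OPT}_0\le m^\varepsilon$ from $\mathrm{OPT}_0\ge m/180$.*

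*(c) With parameter $k<m/180$, it is W[1]-hard to distinguish $\mathrm{OPT}_0\le k$ from $\mathrm{OPT}_0\ge m/180$.*

*Parts (b) and (c) hold even if a successful transformation is part of the input.*

*Proof.* We use the stump and series of Lemmas 1 and 2. The series $\mathcal T$ is binary and unbalanced, so it is labeled '−'. Rounding never increases the number of positions at which a series differs from $\mathcal T$. Hence, in both domains, $\mathrm{OPT}_0$ is the Hamming distance from $\mathcal T$ to the set of balanced series.

(a) Take $g=h+1$. A balanced series exists if and only if an exact cover exists.

(b) Start from an Exact Cover instance with $n$ nonempty subsets of a universe $U$. Add new elements $o_0,\dots,o_n$, the set $Q=\{o_0,\dots,o_n\}$, and the $n+1$ sets
$$U\cup\{o_0\},\ \{o_1\},\ \dots,\ \{o_n\}.$$
Only these last $n+1$ sets are heavy, and $M=2n+2$.

An exact cover of the new instance consists either of $Q$ and an exact cover of the old instance, or of all heavy sets. The second kind always exists, and it yields the successful transformation that we supply.

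If the old instance has an exact cover, then $\mathrm{OPT}_0\le2(n+1)=M$. Otherwise
$$\mathrm{OPT}_0\ge4g(n+1)=2gM\ge m/180.$$
It remains to choose $g>\max(h,\,M^{1/\varepsilon},\,180^{1/(1-\varepsilon)})$, of polynomial size.

(c) Given a Perfect Code instance with parameter $k'$, let $U$ consist of the vertices and $k'$ colors. For each vertex and color, form the union of the closed neighborhood with that color. Every exact cover has $k'$ sets, and one exists if and only if the graph has a perfect code of size $k'$. Apply the construction of (b) with $k=2k'+2$ and $g=1+\max(h,180k)$. ∎

Note that the bound is tight for binary series. Given a successful transformation and a constant $k$, we can try all ways of making at most $k$ changes, and fall back on the given transformation. This achieves ratio $m/k$ in polynomial time for every shapelet forest.

In the other direction, part (b) excludes ratio $m^{1-\varepsilon}$ unless P = NP. Moreover, let $\alpha$ be any computable, nondecreasing, unbounded function. In the proof of (c) we may increase $g$ until $\alpha(g)>180k$. An algorithm with ratio $m/\alpha(m)$ would then separate the two cases. So no such algorithm runs in polynomial time, even for one stump, unless FPT = W[1].

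### D. Encoding real constraints

Over $\Omega=\mathbb R$ the averaging argument fails, since large values are far from every shapelet. We use the Euclidean cost instead to hold most entries in place.

**Definition 4 (Chain system).** Fix vectors $\varphi_1,\dots,\varphi_F\in\{-1,0,1\}^{3r}$, with $F\ge1$. A *chain system* has unknowns $B_1,\dots,B_n\in\mathbb R^r$, with $n\ge3$, and constraints
$$\|B_t\|^2=\rho_t\quad(1\le t\le n),\qquad\big\langle\varphi_f,(B_t,B_{t+1},B_{t+2})\big\rangle\le\beta_{f,t}\quad\text{for given pairs }(f,t).$$
Here $\rho_t\in[0,1]$, $|\beta_{f,t}|\le1$, and $1\le t\le n-2$ in each pair. A *$\delta$-solution* violates each constraint by at most $\delta$.

Put $q=(F+1)r+1$ and $\ell=3q+r$, and fix an integer $H\ge13\ell$. Define $\mathcal S=(S_0,\dots,S_{\ell-1})$ as follows. Split each $\varphi_f$ into three parts of length $r$, and write them starting at indices $fr$, $q+fr$ and $2q+fr$. Set $S_{q-1}=H+3$, and call this entry the *spike*. All other entries are zero. The stump $\langle\mathcal S,H\rangle$ depends only on $H$ and the vectors $\varphi_f$.

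**Lemma 3.** *Given a chain system and a rational $\delta\in(0,1]$, put $\varepsilon=\delta/(14Hn)$ and $\Gamma=\varepsilon^2/8$. In time polynomial in the bit length of the data, one can compute a series $\mathcal T$ labeled '−' by $\langle\mathcal S,H\rangle$, and a rational $0\le K\le\mathrm{poly}(n,H)$, such that:*

1. *if the system has a solution, then some successful $X$ satisfies $\|X-\mathcal T\|^2\le K$;*
2. *if some successful $X$ satisfies $\|X-\mathcal T\|^2\le K+\Gamma$, then the system has a $\delta$-solution.*

*Proof.* Put $\eta=\Gamma/n$.

**Layout.** Number the positions from $-2q$ to $(n+3)q+r-1$. For $-2\le t\le n+3$, *block* $t$ consists of the $r$ positions starting at $tq$. All other positions are *gaps*. For a series $X$, let $B_t$ be its restriction to block $t$, and let $e_t=\|B_t\|^2-\rho_t$. We set $\rho_t=0$ for $t\notin\{1,\dots,n\}$.

Window $i$ now means the window of length $\ell$ starting at position $i$. Write its squared distance to $\mathcal S$ as $D_i=G_i+C_i$, where $G_i$ sums over block positions and $C_i$ over gaps. Call the window *tuned* if the position $\pi(i)=i+q-1$ under its spike is a gap. We give each tuned window a number $\gamma_i$.

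- The *anchor* $i=tq$, for $-2\le t\le n$, is tuned. It covers blocks $t,\dots,t+3$ and aligns them with zeros. With $\gamma_i=\rho_t+\dots+\rho_{t+3}$,
$$G_i-\gamma_i=e_t+e_{t+1}+e_{t+2}+e_{t+3}. \tag{5}$$
- For each given pair $(f,t)$, the window $i=tq-fr$ is tuned. It meets only blocks $t,t+1,t+2$ and aligns them with $\varphi_f$. With $\gamma_i=\rho_t+\rho_{t+1}+\rho_{t+2}+\|\varphi_f\|^2-2\beta_{f,t}$,
$$G_i-\gamma_i=e_t+e_{t+1}+e_{t+2}-2\big(\langle\varphi_f,(B_t,B_{t+1},B_{t+2})\rangle-\beta_{f,t}\big). \tag{6}$$
- Every other tuned window has $\gamma_i=0$.

In all cases $|\gamma_i|\le3r+5\le\ell$.

**Gap values.** We compute a series $Z$ that is zero on blocks, lies in $[2,4]$ on gaps, and satisfies
$$0<C_i(Z)-H^2+\gamma_i<\eta\qquad\text{for every tuned }i. \tag{7}$$
Write $Z_j=3-\xi_j$ on gaps. For each tuned $i$ define
$$\Psi(\xi)_{\pi(i)}=\frac1{2H}\Big(\frac\eta2-\gamma_i-\xi_{\pi(i)}^2-\sum_j(3-\xi_j-S_{j-i})^2\Big),$$
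where $j$ runs over the gaps of window $i$ other than $\pi(i)$. The remaining coordinates of $\Psi$ are zero. Expanding the spike term $(H+\xi_{\pi(i)})^2$ shows that
$$C_i(Z)-H^2+\gamma_i-\eta/2=2H\,(\xi-\Psi(\xi))_{\pi(i)}.$$

On the cube $\|\xi\|_\infty\le1$ we have $|3-\xi_j-S_{j-i}|\le5$. The bracket in the definition of $\Psi$ thus has absolute value at most $26\ell\le2H$, so $\Psi$ maps the cube to itself. Its Lipschitz constant in the maximum norm is at most $10\ell/(2H)<1/2$.

Starting from zero, iterate $\Psi$ for $b$ steps, rounding to nearest multiples of $2^{-b}$ after each step. The result is within $2^{1-b}$ of the fixed point, so $\|\xi-\Psi(\xi)\|_\infty\le3\cdot2^{-b}$. The least $b$ with $2^b>12H/\eta$ gives (7).

**The input series.** Let $\nu_j$ be the number of anchors that contain $j$. It equals 4 on blocks $1,\dots,n$ and is at most 3 elsewhere. Define
$$\mathcal T_j=Z_j+\frac14\sum_{\text{anchors }i\text{ containing }j}(S_{j-i}-Z_j).$$
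The function $4\|X-\mathcal T\|^2-\sum_{\text{anchors}}D_i(X)$ is a sum of quadratics in the individual $X_j$. The $j$-th one has $X_j^2$-coefficient $4-\nu_j$, and its derivative vanishes at $Z_j$. Hence, for a constant $K_0$ and all $X$,
$$4\|X-\mathcal T\|^2=4K_0+\sum_{\text{anchors }i}\big(D_i(X)-H^2\big)+\sum_j(4-\nu_j)(X_j-Z_j)^2. \tag{8}$$
We compute $K_0$ by substituting $X=Z$, and set $K=K_0+n\eta$. Each of the $n+3$ anchors has $-4<D_i(Z)-H^2<\eta$, so $0\le K\le\mathrm{poly}(n,H)$.

To see that $\mathcal T$ is labeled '−', consider the last anchor. Under its spike, $\mathcal T_j=(Z_j+H+3)/4$. None of its other positions lies under the spike of an anchor, so there $\mathcal T_j\in[-1,4]$. As $H\ge13\ell\ge130$, its squared distance is at most $\frac9{16}(H+3)^2+25\ell<H^2$.

**Property 1.** Let $X$ be $Z$ with a solution written into blocks $1,\dots,n$. Every tuned window has $G_i\ge\gamma_i$, and hence $D_i>H^2$ by (7). Every other window aligns its spike with a value in $[-1,1]$, so its distance is at least $H+2$. Thus $X$ is successful. By (5) and (7), each anchor has $D_i-H^2<\eta$. The last sum in (8) vanishes, so $\|X-\mathcal T\|^2\le K$.

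**Property 2.** Let $X$ be successful, with $\|X-\mathcal T\|^2\le K+\Gamma=K_0+\varepsilon^2/4$. All terms of the two sums in (8) are nonnegative, and their total is at most $\varepsilon^2$. In particular:

- each anchor has $0<D_i(X)-H^2\le\varepsilon^2$;
- each gap has $|X_j-Z_j|\le\varepsilon$;
- $e_{-2},e_{-1},e_0$ are nonnegative and sum to at most $\varepsilon^2$.

For a tuned window it follows that $|C_i(X)-C_i(Z)|\le(2H+3)\varepsilon+11(\ell-1)\varepsilon\le3H\varepsilon$. By (7),
$$\big|(D_i(X)-H^2)-(G_i(X)-\gamma_i)\big|\le(3H+1)\varepsilon. \tag{9}$$
For anchors, (5) now gives $|e_t+\dots+e_{t+3}|\le4H\varepsilon$. Therefore $|e_1|\le8H\varepsilon$, and $|e_t-e_{t-4}|\le8H\varepsilon$ for $2\le t\le n$. By induction, $|e_t|\le8Ht\varepsilon\le\delta$ for $1\le t\le n$.

For the window of a pair $(f,t)$, success and (9) give $G_i-\gamma_i\ge-4H\varepsilon$. By (6), the corresponding inequality is violated by at most $12Hn\varepsilon+2H\varepsilon\le\delta$. ∎

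### E. NP-hardness for real-valued series

**Theorem 2.** *Let $\Omega=\mathbb R$.*

*(a) For the fixed stump $\langle\mathcal S^\star,400\rangle$ of Example II, it is NP-hard to decide, given $\mathcal T$ and $K$, whether $\mathrm{OPT}_2^2\le K$.*

*(b) If the stump is part of the input, minimizing the Euclidean cost has no fully polynomial-time approximation scheme unless P = NP.*

*Proof.* (a) Partition asks whether positive integers $a_1,\dots,a_p$ admit signs $s_k$ with $\sum_ks_ka_k=0$. Let $A=\sum_ka_k$. Take $r=2$ and $n=2p+1$, and write $B_t=(x_t,y_t)$. Let
$$\varphi_1=(1,0,1,0,-1,0),\qquad\varphi_2=(0,0,0,1,0,0),\qquad\varphi_3=-\varphi_1-\varphi_2.$$
Then $q=9$ and $\ell=29$. With $H=400\ge13\ell$, the shapelet is $\mathcal S^\star$.

Set $\rho_1=\rho_n=0$, $\rho_{2k}=(a_k/A)^2$, and $\rho_t=1$ for the other odd $t$. For each $t=2k-1$, with $1\le k\le p$, impose all three inequalities with $\beta_{f,t}=0$. Since the three vectors sum to zero, these say that
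$$x_{2k+1}=x_{2k-1}+x_{2k}\qquad\text{and}\qquad y_{2k}=0.$$
A partition gives a solution. Take $x_{2k}=s_ka_k/A$ and $y_{2k}=0$, let the odd $x_t$ be the partial sums, and choose the odd $y_t$ to obtain the required norms.

Conversely, let $\delta=(7pA)^{-2}$ and consider a $\delta$-solution. Each of the three linear forms has its value in $[-2\delta,\delta]$. Thus $|y_{2k}|\le2\delta$, and $|x_{2k}^2-\rho_{2k}|\le\delta+4\delta^2\le4\delta$. So $x_{2k}$ is within $2\sqrt\delta$ of $s_ka_k/A$ for some sign $s_k$. Also $|x_1|,|x_n|\le\sqrt\delta$. Summing the first form over $k$ gives
$$\Big|\sum_ks_ka_k\Big|\le A\big(2\sqrt\delta+2p\delta+2p\sqrt\delta\big)\le6pA\sqrt\delta<1.$$
The sum is an integer, so it is zero. By Lemma 3, $\mathrm{OPT}_2^2\le K$ if a partition exists, and $\mathrm{OPT}_2^2\ge K+\Gamma$ otherwise.

(b) Take a 3-SAT formula on $r$ variables, with three distinct variables in each clause. Let $n=3$, $\rho_1=1/r$ and $\rho_2=\rho_3=0$. On $B_1=(x_1,\dots,x_r)$ impose $\pm x_j\le1/r$ for all $j$. For each clause impose $-(l_1+l_2+l_3)\le1/r$, where a literal is read as $x_j$ or $-x_j$. A satisfying assignment gives a solution with $x_j=\pm1/r$.

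Let $\delta=1/(100r^2)$. In a $\delta$-solution,
$$x_j^2\ge\frac1r-\delta-(r-1)\Big(\frac1r+\delta\Big)^2\ge\frac1{r^2}-4\delta,$$
so $|x_j|\ge0.9/r$. The signs of the $x_j$ satisfy every clause, because a false clause would have left-hand side at least $2.7/r>1/r+\delta$.

Apply Lemma 3 with $H=13\ell$. Both $K$ and $1/\Gamma$ are polynomially bounded. An approximation within a suitable factor $1+1/\mathrm{poly}$ therefore decides satisfiability. ∎

**Theorem 3.** *Let $\Omega=\mathbb R$. For one shapelet tree with two internal nodes, it is NP-hard to decide whether a successful transformation exists. Hence neither cost can be approximated within any finite ratio in polynomial time, unless P = NP.*

*Proof.* Take $\mathcal S,H,\mathcal T,K,\Gamma$ from the proof of Theorem 2(b), and a rational $\theta'>0$ with $K\le\theta'^2\le K+\Gamma$. We use $\mathcal T$ itself as a second shapelet. The tree outputs '+' exactly when $d_s(\mathcal S,X)>H$ and $d_s(\mathcal T,X)\le\theta'$. It labels $\mathcal T$ with '−'. Since $d_s(\mathcal T,X)=\|X-\mathcal T\|$, Lemma 3 shows that a successful transformation exists if and only if the formula is satisfiable. ∎

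### F. Tractable cases

Two elementary algorithms show that these restrictions cannot be pushed further. For binary series, the shapelet of Theorem 1 cannot be fixed in advance. For real-valued series, minimizing the number of changes is easy without the second node of Theorem 3.

**Proposition 1.** *The minimum number of changes can be computed in polynomial time (a) for every fixed shapelet forest when $\Omega=\{0,1\}$, and (b) for every input tree with one internal node when $\Omega=\mathbb R$.*

*Proof.* (a) Suppose the forest has $v$ nodes and shapelets of length at most $\ell$. Build the new series from left to right by dynamic programming. A state records the last $\ell-1$ symbols and the set of nodes that have already found a window within their threshold. There are at most $2^{\ell+v}$ states per position, and the final state determines the label.

(b) Suppose the desired outcome is $d_s(\mathcal S,X)>\theta$. Every window of $\mathcal T$ within distance $\theta$ of $\mathcal S$ must contain a changed position. Any set of positions that meets all these windows suffices, since we can give each a value larger than $\theta+\max_k|S_k|$. A smallest set meeting a family of intervals is found greedily.

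If the desired outcome is $d_s(\mathcal S,X)\le\theta$, try each window. Replace its entries by those of $\mathcal S$, in decreasing order of deviation, until the condition holds. Return the best result. ∎

## V. Conclusions

We have shown that the hardness of time series tweaking does not require an ensemble. On binary series, one shapelet node already rules out every sublinear approximation ratio, unless FPT = W[1]. On real-valued series, one fixed node makes the Euclidean problem NP-hard, and two nodes make it inapproximable. Limiting the number or depth of the trees therefore does not guarantee efficient optimal explanations.

These are worst-case results, and the reduction for the fixed classifier uses numbers with polynomially many bits. We leave open whether the Euclidean cost for one stump over $\mathbb R$ can be approximated within a constant factor.
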